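# WHEN VOTERS LEARN FROM THE VERDICT: A SHARP COLLAPSE THRESHOLD FOR VERTICAL FEDERATED LEARNING WITH KERNEL AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In label-free vertical federated learning, agents with different features vote on each example, a server announces a verdict, and the agents retrain on it. We analyse this loop for two labels and for agents that are Gaussian-kernel estimators with bandwidth $\sigma$ and clipped inputs. Let each of $n$ agents observe a signal of norm at most $\theta$ in independent standard Gaussian noise, with arbitrary dependence among the signals. Suppose that
$$\Pr\big(\mathcal N(0,1)>\theta\sqrt n\big)\ \ge\ \frac1{2n(1+\sigma^2)} .$$
We prove that under every fixed, deterministic, monotone and unanimous rule, and from any initial data, the federation almost surely ends up giving one label to every input. For symmetric feature distributions, adaptive weights do not prevent this: any server whose rule in each round is monotone, unanimous and neutral collapses with high probability from a common initial bias well above sampling noise.

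The threshold is sharp as $n\to\infty$, including its constant. On its other side, in the two-cluster model with suitable clipping and enough initial data, the linear pool stays near the Bayes error forever with high probability. In that model, a server that compares each report with the agent's running median retains the accuracy of unbiased majority voting at every signal level.

## 1 INTRODUCTION

Vertical federated learning (VFL) combines agents that observe different features of the same examples. Anonymous (2027) treats its output-only form as a repeated election and proposes Trust-Based Perpetual Voting (TBPV), which weights agents by their past agreement with the verdict. Labels never arrive in that protocol, so the agents also train on the verdict. The analysis there holds their accuracies fixed. This leaves open the question on which any long-run guarantee depends: does an electorate that learns from its own decisions stay informed?

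We answer it for kernel agents and two labels, for whole axiomatic classes of servers at once. One condition on the features, which we call *contractivity*, gives two impossibility theorems.

- Every stationary, deterministic, monotone and unanimous rule collapses to a constant output almost surely, from every initial state (Theorem 3.2).
- If the features are symmetric, every adaptive server that is monotone, unanimous and neutral within each round collapses with high probability from a small common bias (Theorem 4.1). This covers TBPV, and even Hedge with access to past labels.

Contractivity holds for centred Gaussian features that are whitened agent by agent. It also holds for arbitrary bounded signals in Gaussian noise, up to an explicit signal strength (Theorem 5.1), and that strength cannot be improved asymptotically (Theorem 5.3). In the standard model of $n$ equally informed, conditionally independent voters, the outcome is a jury theorem for self-training. A vanishing Bayes error does not suffice: it must fall below $1/(2n(1+\sigma^2))$.

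The intuition is that every agent learns the verdict's base rate, and a monotone server that uses all $n$ reports counts that base rate $n$ times. Only a wide gap between the classes can absorb the resulting shift.

**Related Work:** The closest result we know is due to Frongillo et al. (2025). They show that under output agreement with Gaussian signals, the informative threshold equilibrium is unstable for a deterministic, one-dimensional best-response dynamic. We treat the stochastic learning process itself, with nonparametric models, any number of agents and arbitrary monotone rules, and we locate the transition.

Positive results for self-training concern a single linear learner (Oymak & Gulcu, 2020; Frei et al., 2022), or rely on expansion and separation assumptions (Wei et al., 2021). Blum & Mitchell (1998) show that one view can teach a conditionally independent one. Takahashi (2022) uses the non-rigorous replica method to study the growth of a linear learner's bias relative to its weights. Ding (2026) studies collapse under majority-vote rewards through a surrogate model and experiments. Fan et al. (2023) prove that trust-weighted pseudo-labelling reaches consensus. To our knowledge, none of these works gives an impossibility theorem over all monotone aggregation rules.

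Several of our tools have known ancestors. Comparing a strategy with its translates comes from global games (Frankel et al., 2003). Contractivity is an $L^\infty$ version of positive coarse curvature (Ollivier, 2009). That noise drives urn processes away from unstable states goes back to Hill et al. (1980) and Pemantle (1990), and our couplings use the flow method of Moser (1965).

## 2 SETUP

**Data:** Examples $(X,Y)$ are i.i.d., with $Y\in\{\pm1\}$ and $X=(X_1,\dots,X_n)$. Agent $i$ sees only $X_i\in\mathbb R^{d_i}$. The law $P$ of $X$ has a continuous, strictly positive density. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=\max_j|\xi_j|$.

**Agents:** Fix a bandwidth $\sigma>0$ and a clipping radius $R>0$. Let $k(x,x')=e^{-|x-x'|^2/2\sigma^2}$. Let $\mathcal B_i$ be the closed ball of radius $R$ about the origin of $\mathbb R^{d_i}$, and $\Pi$ the projection onto it.

Agent $i$ starts with $N\ge1$ pretraining pairs $(X_i^s,\hat y_i^s)$, $s\le N$, with labels in $\{\pm1\}$. In each later round $s$ it adds its features together with the verdict $\hat y_i^s=\hat y^s$. Its model is the local-constant maximum-likelihood (Nadaraya–Watson) estimate
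$$m_i^t(x)=\frac{\sum_{s\le t}k(x,X_i^s)\,\hat y_i^s}{\sum_{s\le t}k(x,X_i^s)},\qquad x\in\mathcal B_i .$$
In round $t+1$ it reports $m_i^t(\Pi X_i^{t+1})\in[-1,1]$.

We call the pretraining *sampled* if each agent's pairs are i.i.d., with features from its true marginal and labels from any conditional law. In that case $\bar m_i$ denotes the limit of $m_i^N$ as $N\to\infty$.

**Servers:** Before round $t+1$ the server picks a Borel *rule* $F_t:[-1,1]^n\to[-1,1]$. The choice may depend on the entire past, including past true labels. The verdict $\hat y^{t+1}\in\{\pm1\}$ is drawn with mean $G_t(X^{t+1})$, where
$$G_t(\xi)=F_t\big(m_1^t(\Pi\xi_1),\dots,m_n^t(\Pi\xi_n)\big)$$
is the *verdict map*. A rule is *deterministic* if its values are $\pm1$. We use three axioms.

- **Monotonicity:** $F$ is non-decreasing in each report.
- **Unanimity:** $F=1$ if all reports are positive, and $F=-1$ if all are negative.
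- **Neutrality:** $F(-a)=-F(a)$.

Consider the weighted vote $\operatorname{sign}\sum_i\gamma_i\operatorname{sign}a_i$ and the linear pool $\operatorname{sign}\sum_i\gamma_ia_i$, with $\operatorname{sign}0=0$. Both satisfy all three axioms when the weights are non-negative and not all zero. Breaking ties toward a fixed label makes them deterministic and preserves the first two.

**Collapse:** The federation has *collapsed* at time $t$ if every $m_i^t$ is positive on all of $\mathcal B_i$, or every $m_i^t$ is negative on all of $\mathcal B_i$. Under unanimity, collapse is permanent and all later verdicts are identical. With balanced classes, accuracy is then $1/2$.

The linear pool regret of Anonymous (2027) does not detect this failure. After collapse every pool agrees with the server, so that regret stops growing.

## 3 STATIONARY RULES COLLAPSE

The model at $x$ averages verdicts on examples whose $i$-th block is near $x$. These examples follow the law
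$$P_{i,x}(d\xi)=\frac{k(x,\xi_i)\,P(d\xi)}{p_i(x)},\qquad p_i(x)=\mathbb E\,k(x,X_i).$$
Our condition says that this law moves more slowly than $x$ does.

**Definition 3.1 (Contractivity).** $P$ is *contractive* if there is $\kappa\in(0,1)$ such that, for all $i$ and all $x,x'\in\mathcal B_i$, some coupling $(\xi,\xi')$ of $P_{i,x}$ and $P_{i,x'}$ satisfies $\|\xi-\xi'\|\le\kappa|x-x'|$ almost surely.

The definition does not involve the label, which may even be a deterministic function of the features.

**Theorem 3.2 (Almost sure collapse).** *Let $P$ be contractive, and let the server use the same deterministic, monotone and unanimous rule in every round. Then, for any pretraining data, the federation collapses in finite time almost surely.*

No continuity or anonymity is required of the rule, and the initial models may be arbitrarily accurate.

Proofs are deferred to the appendices. The main step is an amplification lemma. If one federation dominates another even after inputs are moved a distance $r$, then isoperimetry gives it an additional drift of order $r$, and so $r$ grows polynomially in time. We then insert about $\sqrt T$ favourable examples among $T$ rounds. This changes the law of the process by only a bounded factor in $L^2$, yet it is enough to start the amplification.

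## 4 ADAPTIVE TRUST DOES NOT PREVENT COLLAPSE

The natural response to a failure of stationary rules is to let the weights depend on history. However, reweighting leaves the rule neutral within each round, and a neutral rule cannot offset a bias that all agents share.

**Theorem 4.1 (Collapse of neutral servers).** *Let $P$ be contractive and invariant under $\xi\mapsto-\xi$. Let the pretraining be sampled, with*
$$\bar m_i(x)+\bar m_i(-x)\ge\beta\qquad\text{for all }i\text{ and }x\in\mathcal B_i,$$
*where $\beta\in(0,1]$. Suppose every $F_t$ is monotone, unanimous and neutral. Then, with probability at least $1-C/(\beta^2N)$, the federation collapses to $+1$ by round $(C/\beta)^CN$. The constant $C$ depends only on $P$, $\sigma$ and $R$.*

For example, suppose $(X,Y)$ and $(-X,-Y)$ have the same law. The bias condition then holds if each negative pretraining label is recorded as positive with probability $\beta/2$.

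The theorem covers every weighted vote with fair tie-breaking whose non-negative weights are set before the round. For two labels, this includes both versions of TBPV, weighted satisfaction-based perpetual rules (Lackner, 2020), and Hedge with or without labels.

Clean pretraining does not remove the risk. Define the *two-cluster model* by
$$X_i=\theta Y+Z_i\in\mathbb R,\qquad Y\text{ uniform},\qquad Z_i\text{ i.i.d. }\mathcal N(0,1)\text{ and independent of }Y .$$

**Corollary 4.2 (Clean data).** *Suppose the two-cluster model is contractive and the agents have independent, correctly labelled pretraining samples. Then there is $c>0$ such that, for all large $N$, every server as in Theorem 4.1 collapses with probability at least $c$.*

## 5 THE THRESHOLD

### 5.1 Which Distributions Are Contractive?

Let $M(v)=\int_0^1e^{v(1-\tau^2)/2}\,d\tau$.

**Theorem 5.1 (Bounded signals in Gaussian noise).** *Let $X=\mu+Z$, where $Z\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, $\Sigma_{ii}=I$, and $\|\Sigma_{ij}\|_{\rm op}\le\rho$ for $i\ne j$. Let $\mu$ be any random vector independent of $Z$ with $\|\mu\|\le\theta$ and $\mu^\top\Sigma^{-1}\mu\le v$ almost surely. If*
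$$\rho+(1+\rho)\,\theta^2M(v)<1+\sigma^2,$$
*then $P$ is contractive for every $R$.*

Write $e_*=\Pr(\mathcal N(0,1)>\theta\sqrt n)$. In the two-cluster model, this is the Bayes error of a classifier that sees all features.

**Corollary 5.2.** *$P$ is contractive for every $R$ in each of the following cases.*

(i) *$X$ is a centred, non-degenerate Gaussian vector with identity covariance within each agent's block, and $\sigma>0$ is arbitrary.*

(ii) *$X=\mu+Z$ as above with $\Sigma=I$ and $\|\mu\|\le\theta$, and $2n(1+\sigma^2)e_*\ge1$.*

Small federations are also affected. In the two-cluster model with $n=5$ and $\theta=2/3$, each agent alone can reach accuracy $74.8\%$, and together they can reach $93.2\%$. Here $\theta^2M(5\theta^2)\approx0.981<1$, so both collapse theorems apply at every bandwidth.

### 5.2 The Constant Is Sharp

Put $\lambda=1/(1+\sigma^2)$ and $u(x)=\tanh(\lambda\theta x)$. Correct labels in the two-cluster model give $\bar m_i=u$.

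**Theorem 5.3 (Survival).** *Fix $\sigma,\varepsilon>0$. Consider the two-cluster model with $\theta=\theta_n$ and $R=\log n$, and suppose*
$$\limsup_{n\to\infty}\ 2n(1+\sigma^2)\,e_*<1 .$$
*There is $c>0$ such that the following holds for all large $n$. Let the pretraining be sampled with $|\bar m_i-u|\le c/n$ for all $i$, and let the server use the equal-weight linear pool with any tie-breaking. Then, with probability at least $1-C_n/N$, the error probability given the past is at most $(1+\varepsilon)e_*+n^{-2}$ in every round. Here $C_n$ does not depend on $N$.*

The permitted starts include biased ones, so the conclusions of Theorems 3.2 and 4.1 both fail on this side. The transition therefore lies at
$$e_*\sim\frac1{2n(1+\sigma^2)},\qquad\text{which corresponds to}\qquad n\theta^2=2\log n-\log\log n+O(1).$$
Without retraining, $n\theta^2\to\infty$ already gives vanishing error.

### 5.3 A Server That Survives Below the Threshold

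A monotone server can escape by moving its decision threshold. The *median server* gives agent $i$ the ballot $+1$ in round $t+1$ if its report exceeds the median of its previous $w_t=2\lfloor t^{1/4}\rfloor+1$ reports, and $-1$ otherwise. It announces the majority ballot. Until $w_t$ reports exist, it acts arbitrarily.

This server uses no labels, and it gives up neutrality and unanimity within a round. Correcting base rates is a familiar device (Berthelot et al., 2020; see also Frongillo et al., 2025). The proposition shows that it suffices here.

**Proposition 5.4 (Median server).** *Consider the two-cluster model with odd $n$ and any $\theta,\sigma,R>0$. Let the pretraining be sampled, with each $\bar m_i$ having positive derivative on $[-R,R]$. With probability tending to $1$ as $N\to\infty$, the median server's error probability given the past converges, as $t\to\infty$, to that of the majority of $\operatorname{sign}X_1,\dots,\operatorname{sign}X_n$.*

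The hypothesis allows negative labels to be flipped at any rate below $1$.

## 6 CONCLUSION

When kernel agents train on the verdict, their competence cannot be treated as fixed. Under contractivity, every stationary deterministic rule that is monotone and unanimous destroys it. For symmetric features, adapting neutral rules to history does not repair a common bias. For bounded signals in independent Gaussian noise, we have found the asymptotically exact signal strength up to which collapse is forced.

The results concern two labels and Gaussian-kernel agents. They do not cover the neural networks in the experiments of Anonymous (2027). Theorem 3.2 gives no rate, and the constants in Theorem 4.1 may be large. Whether TBPV collapses almost surely from every initial state remains open.

## A PRELIMINARIES

A *profile* is a tuple of functions on $\mathcal B_1,\dots,\mathcal B_n$. Inequalities between profiles hold for every agent and every point. Define
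$$(\Phi G)_i(x)=\int G\,dP_{i,x},\qquad p_*=\min_i\min_{x\in\mathcal B_i}p_i(x)>0 .$$
The following facts hold uniformly in $i$ and $x\in\mathcal B_i$.

**(P1)** If $|G|\le1$, then $\Phi G$ is $L$-Lipschitz with $L=2/(\sigma p_*)$. This follows from $|\nabla k|\le1/\sigma$.

**(P2)** We have $P_{i,x}\le P/p_*$. For each ball $\Omega$ there is $k_\Omega>0$ with $k(x,\xi_i)\ge k_\Omega$ on $\Omega$. Hence the density of $P_{i,x}$ on $\Omega$ lies between two positive constants.

**(P3)** For each $\varepsilon>0$ there is $\bar\varepsilon>0$ such that $0\le h\le1$ and $\int h\,dP\ge\varepsilon$ imply $\int h\,dP_{i,x}\ge\bar\varepsilon$. To see this, take $P(\Omega^c)\le\varepsilon/2$ and $\bar\varepsilon=k_\Omega\varepsilon/2$.

**Lemma A.1 (Sampling error).** *For each agent $i$, consider a sequence $(X^s,z^s)_{s\ge1}$ with $|z^s|\le1$. Suppose that, given the past, $X^s\sim P$ and $\mathbb E[z^s\mid\text{past},X^s]=g_s(X^s)$, where $g_s$ is determined by the past. Then there are random variables $\nu_t$ such that, for all $i$, $x\in\mathcal B_i$ and $|a|\le1$,*
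$$\Big|\frac1{p_i(x)}\sum_{s\le t}k(x,X_i^s)(z^s-a)-\sum_{s\le t}\big((\Phi g_s)_i(x)-a\big)\Big|\le\nu_t ,$$
*and, with $C_0=32n/p_*^2$,*
$$\Pr(\exists t\ge T:\ \nu_t>\delta t)\le\frac{C_0}{\delta^2T}.\tag{1}$$
*In particular, $\nu_t/t\to0$ almost surely.*

*Proof.* Let $H$ be the reproducing kernel Hilbert space of $k$. Then $\|k(\cdot,\xi)\|_H=1$, $\sup|f|\le\|f\|_H$ and $\sup|\nabla f|\le\|f\|_H/\sigma$.

Let $Q_{i,t}$ and $Q'_{i,t}$ be the sums over $s\le t$ of $k(\cdot,X_i^s)z^s$ and of $k(\cdot,X_i^s)$, with each term centred given the past. Set
$$\nu_t=\max_i\big(\|Q_{i,t}\|_H+\|Q'_{i,t}\|_H\big)/p_*.$$
This gives the first inequality.

Each of these $2n$ martingales has increments of second moment at most $1$. By Doob's inequality on dyadic blocks, its norm exceeds $\eta t$ at some $t\ge T$ with probability at most
$$\sum_{j\ge0}\frac{2^{j+1}T}{(\eta2^jT)^2}=\frac4{\eta^2T}.$$
Take $\eta=\delta p_*/2$ and apply a union bound. □

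For an agent's full data, the kernel sum vanishes at $a=m_i^t(x)$. With sampled pretraining we therefore have
$$\Big|\,t\,m^t-N\bar m-\sum_{s=N}^{t-1}\Phi G_s\Big|\le\nu_t\qquad(t\ge N).\tag{2}$$

## B PROOFS OF THE COLLAPSE THEOREMS

Throughout this appendix, $P$ is contractive.

### B.1 Amplification

**Lemma B.1 (Drift).** *For each $\varepsilon>0$ there is $c>0$ with the following property. Let $0<r\le2R$, and let $G,\tilde G$ take values in $[-1,1]$. Suppose that $G(\xi)\ge\tilde G(\xi')$ whenever $\|\xi-\xi'\|\le r$, that $P(G=1)\ge\varepsilon$, and that $P(\tilde G=-1)\ge\varepsilon$. Then*
$$(\Phi G)_i(x)-(\Phi\tilde G)_i(x')\ge cr\qquad\text{for all }x,x'\in\mathcal B_i\text{ with }|x-x'|\le r .$$

*Proof.* For $\ell\in(-1,1)$, put $E=\{G>\ell\}$, $\tilde E=\{\tilde G>\ell\}$, $a=P_{i,x}(E)$ and $b=P_{i,x'}(\tilde E)$. The left side equals $\int_{-1}^1(a-b)\,d\ell$, so it suffices to bound $a-b$ below by a constant times $r$.

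By (P3), $a\ge\bar\varepsilon$ and $b\le1-\bar\varepsilon$. If $a-b\ge\bar\varepsilon/2$ we are done, because $r\le2R$. Otherwise $b\ge\bar\varepsilon/2$ and $1-a\ge\bar\varepsilon/2$. Measuring distance in $\|\cdot\|$, define
$$h(\xi)=\min\Big\{1,\ \frac{(\operatorname{dist}(\xi,\tilde E)-\kappa r)_+}{(1-\kappa)r}\Big\}.$$
Contractivity gives $P_{i,x}(h=0)\ge b$. The domination hypothesis gives $\{h<1\}\subseteq E$. Hence
$$P_{i,x}(h=1)\ge1-a,\qquad a-b\ge P_{i,x}(0<h<1).$$

Fix a Euclidean ball $\Omega$ with $P(\Omega^c)\le p_*\bar\varepsilon/4$. Both $\{h=0\}$ and $\{h=1\}$ have $P_{i,x}$-mass at least $\bar\varepsilon/4$ inside $\Omega$. By (P2), their volumes inside $\Omega$ are bounded below. The $L^1$ Poincaré inequality on $\Omega$ then gives $\int_\Omega|\nabla h|\ge c'$, for a constant $c'>0$ independent of $r,\ell,i,x,x',G,\tilde G$.

The gradient of $h$ is at most $1/((1-\kappa)r)$, and it vanishes almost everywhere outside $\{0<h<1\}$. So that set has volume at least $c'(1-\kappa)r$ in $\Omega$. The lower density bound in (P2) finishes the proof. □

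**Lemma B.2 (Amplification).** *For each $\varepsilon>0$ there are $C_1,C_2,\alpha>0$ with the following property. Let $T\ge1$ and $\delta>0$. For $t\ge T$, let $m^t,\tilde m^t$ be continuous profiles, and let $G_t,\tilde G_t$ be their verdict maps under a common monotone rule $F_t$. Let $S^{t+1}=S^t+\Phi G_t$ and $\tilde S^{t+1}=\tilde S^t+\Phi\tilde G_t$. Assume:*

(i) *$S^T\ge\tilde S^T$, and $S^T$ is $TL$-Lipschitz;*

(ii) *$t\,m^t\ge S^t+C_1\delta T-\delta t$ and $t\,\tilde m^t\le\tilde S^t-C_1\delta T+\delta t$ for all $t\ge T$;*

(iii) *$P(G_t=1)\ge\varepsilon$ and $P(\tilde G_t=-1)\ge\varepsilon$ whenever $m^t>\tilde m^t$.*

*Then, at some time $t\le1+T\max\{1,(C_2/\delta)^{1/\alpha}\}$, we have $\min m_i^t>\max\tilde m_i^t$ for every $i$.*

*Proof.* Take $c$ from Lemma B.1 and set
$$\alpha=\min\Big\{1,\frac c{4L}\Big\},\qquad C_1=2+\frac{2L}c,\qquad C_2=\frac{Rc}2,\qquad r_t=\frac{4\delta}c\Big(\frac tT\Big)^\alpha .$$
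Let $D_t$ be the infimum of $S_i^t(x)-\tilde S_i^t(x')$ over all $i$ and all $x,x'\in\mathcal B_i$ with $|x-x'|\le r_t$. We claim that
$$D_t\ge-TLr_T+2\delta(t-T)\tag{3}$$
up to and including the first time at which $r_t\ge2R$. By (i), this holds at $t=T$.

If (3) holds at time $t$, then (ii) gives, for $|x-x'|\le r_t$,
$$t\big(m_i^t(x)-\tilde m_i^t(x')\big)\ge\delta T\,(2C_1-2-4L/c)>0 .\tag{4}$$
When $r_t\ge2R$, this is the conclusion of the lemma.

Suppose instead that $r_t<2R$. Since $F_t$ is monotone and $\Pi$ is $1$-Lipschitz, (4) and (iii) let us apply Lemma B.1. The update therefore adds at least $cr_t$ to the gap on pairs at distance at most $r_t$.

The profile $S^{t+1}$ is $(t+1)L$-Lipschitz on convex domains. So enlarging the distance from $r_t$ to $r_{t+1}$ costs at most
$$(t+1)L(r_{t+1}-r_t)\le2L\alpha r_t\le cr_t/2 .$$
Hence $D_{t+1}\ge D_t+cr_t/2\ge D_t+2\delta$, which proves (3) at time $t+1$. □

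### B.2 Proof of Theorem 3.2

In this proof, $t$ counts voting rounds only, and $\mathcal F_t$ is the history through round $t$. The pretraining data add at most $2N/p_*$ to the error in Lemma A.1.

**Step 1: the verdict cannot stay non-degenerate.** Fix $\varepsilon>0$ and $T_0$, and let
$$\mathcal S=\{\varepsilon\le P(G_t=1)\le1-\varepsilon\ \text{ for all }t\ge T_0\}.$$
Suppose that $\pi=\Pr(\mathcal S)>0$. Choose a ball $\Omega$ with $P(\Omega^c)\le\varepsilon/2$. Choose $A$ with $8C_0/A^2<\pi/2$, and put $B=16C_1A/(k_\Omega\bar\varepsilon)$. For large $T$, set $\delta=A/\sqrt T$ and $q=B/\sqrt T$.

*Two copies.* We run an upper copy and a lower copy of the federation, marking the lower one with tildes. Each round in $(T,2T]$ is independently *special* with probability $q$. All other rounds are *ordinary*.

In an ordinary round, both copies receive the same fresh example. In a special round, the upper copy draws from $P$ conditioned on $\Omega\cap\{G=1\}$, and the lower copy draws from $P$ conditioned on $\Omega\cap\{\tilde G=-1\}$. Here $G,\tilde G$ are the current verdict maps. If a conditioning set has mass below $\varepsilon/2$, that copy draws from $P$ instead. This fallback is never used by a copy whose path lies in $\mathcal S$.

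*Both copies can remain in $\mathcal S$.* Consider one copy in a round of $(T,2T]$. Given its own past, its next example has density $1$ or $1-q+q\mathbf 1_E/P(E)$ with respect to $P$, where $P(E)\ge\varepsilon/2$. This density has second moment at most $1+2q^2/\varepsilon$.

Given $\mathcal F_T$, the likelihood ratio of the copy to the original process thus has second moment at most $e^{2B^2/\varepsilon}$. By Cauchy–Schwarz,
$$\Pr(\text{copy}\notin\mathcal S\mid\mathcal F_T)\le e^{B^2/\varepsilon}\Pr(\mathcal S^c\mid\mathcal F_T)^{1/2}.$$
Lévy's zero–one law gives $\Pr(\mathcal S^c\mid\mathcal F_T)\to0$ almost surely on $\mathcal S$. So both copies lie in $\mathcal S$ with probability at least $\pi-o(1)$ as $T\to\infty$.

Let $K$ be the number of special rounds. Then $B\sqrt T/2\le K\le2B\sqrt T$ with probability $1-o(1)$.

Condition on the set of special rounds, and apply Lemma A.1 to the ordinary rounds of each copy, indexed by their count $\tau$. Outside an event of probability $8C_0/A^2$, both copies have $\nu_\tau\le\delta\tau/2$ for all $\tau\ge T$.

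For large $T$, all these events occur together with positive probability. Fix such an outcome.

*Applying amplification.* Put $T'=2T-K$, which lies in $[T,2T]$. For $\tau\ge T'$, write $m^\tau,\tilde m^\tau$ for the models after round $\tau+K$. Let $S^\tau$ and $\tilde S^\tau$ be the sums of $\Phi G$ and $\Phi\tilde G$ over the first $\tau$ ordinary rounds. We check the hypotheses of Lemma B.2 with starting time $T'$. Hypothesis (iii) holds by the definition of $\mathcal S$.

For (i), we show by induction that, at every $x$, the upper copy has at least as much kernel weight on positive labels as the lower copy, and at most as much on negative labels. This property implies $m\ge\tilde m$ and hence $G\ge\tilde G$, so ordinary rounds preserve it. Special rounds preserve it because they add a positive label to the upper copy and a negative label to the lower one. Thus $S^{T'}\ge\tilde S^{T'}$. The Lipschitz bound follows from (P1).

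For (ii), let $U_i(x)$ be the sum of $k(x,X_i^s)/p_i(x)$ over the special rounds of the upper copy. For large $T$,
$$k_\Omega K\le U\le K/p_*\le\tau\qquad\text{and}\qquad 2N/p_*\le\delta\tau/2 .$$
Splitting the identity $\sum_sk(x,X_i^s)(\hat y_i^s-m_i^\tau(x))=0$ into pretraining, ordinary and special terms gives
$$|\tau m^\tau-S^\tau-U(1-m^\tau)|\le\delta\tau .\tag{5}$$

On $\mathcal S$, (P3) gives $\Phi G_t\le1-2\bar\varepsilon$ for $t\ge T_0$. So $S^\tau\le(1-\bar\varepsilon)\tau$ once $T\ge2T_0$. For large $T$, (5) then gives
$$(\tau+U)(1-m^\tau)\ge(\bar\varepsilon-\delta)\tau\ge\bar\varepsilon\tau/2,$$
and therefore $1-m^\tau\ge\bar\varepsilon/4$. Consequently
$$U(1-m^\tau)\ge k_\Omega B\sqrt T\,\bar\varepsilon/8=2C_1\delta T\ge C_1\delta T'.$$
Substituting into (5) proves (ii) for the upper copy. The argument for the lower copy is the same with signs reversed.

Lemma B.2 now gives a time at which $\min m_i>\max\tilde m_i$ for all $i$. At that time $\tilde G=1$ somewhere, because the lower copy is in $\mathcal S$. Monotonicity forces $G\equiv1$, which contradicts the upper copy being in $\mathcal S$.

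So $\Pr(\mathcal S)=0$. Taking countably many $\varepsilon$ and $T_0$, we obtain
$$\liminf_{t\to\infty}\ \min\{P(G_t=1),P(G_t=-1)\}=0\quad\text{almost surely.}\tag{6}$$

**Step 2: a nearly constant verdict leads to collapse.** Let $\mathcal A$ be the event that collapse never occurs. By Lemma A.1, almost surely $m^t-\Phi\bar G_t\to0$ uniformly, where $\bar G_t=t^{-1}\sum_{s<t}G_s$.

On $\mathcal A$, some $m_j^t(x')$ is non-negative at each time. So for large $t$, the function $h=(1+\bar G_t)/2$ satisfies $\int h\,dP_{j,x'}\ge1/3$, and hence $\int h\,dP\ge p_*/3$. Apply (P3), and repeat the argument with signs reversed. This gives a constant $\gamma\in(0,1)$ such that, almost surely on $\mathcal A$,
$$|m^t|\le1-\gamma\qquad\text{for all large }t.\tag{7}$$

We claim that there is $\varepsilon>0$ such that, if $m^t\ge-1+\gamma$ and $P(G_t=1)\le\varepsilon$, then collapse follows with conditional probability at least $1/2$. Freeze $G_t$ and define
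$$W_{i,j}(x)=\frac1{p_i(x)}\sum_{s=t+1}^{t+j}k(x,X_i^s)\big(G_t(X^s)+1-\gamma\big).$$
If $\varepsilon\le p_*\gamma/4$, then $\Phi G_t\le-1+\gamma/2$, so Lemma A.1 gives $W_{i,j}\le-j\gamma/2+\nu_j$.

By (1), we can choose $J$ such that $\nu_j\le j\gamma/2$ for all $j\ge J$ with probability at least $3/4$. If also $\varepsilon\le1/(4J)$, then the first $J$ values $G_t(X^s)$ are all $-1$ with probability at least $3/4$. So with probability at least $1/2$, every $W_{i,j}$ is non-positive.

On this event, we show by induction that $m^{t+j}\le m^t$ for all $j$. If this holds at all earlier times, then each new verdict so far is at most $G_t(X^s)$. The kernel average of the new labels is then at most $-1+\gamma\le m^t$, which completes the induction.

The total kernel weight of the new data almost surely tends to infinity, uniformly on each $\mathcal B_i$. Hence $\limsup_j\max m_i^{t+j}\le-1+\gamma<0$, and the claim follows. The same argument applies with signs reversed.

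By (6) and (7), almost surely on $\mathcal A$ we have $\Pr(\mathcal A\mid\mathcal F_t)\le1/2$ infinitely often. Lévy's zero–one law then gives $\Pr(\mathcal A)=0$. □

### B.3 Neutral Servers

*Proof of Theorem 4.1.* We compare the federation with its mirror image. Define
$$S^t=N(\bar m-\beta/2)+\sum_{s=N}^{t-1}\Phi G_s,\qquad\tilde S_i^t(x)=-S_i^t(-x),\qquad\tilde m_i^t(x)=-m_i^t(-x).$$
By neutrality, the verdict map of $\tilde m^t$ under $F_t$ is $\tilde G_t(\xi)=-G_t(-\xi)$. By the symmetry of $P$, $(\Phi\tilde G_t)_i(x)=-(\Phi G_t)_i(-x)$. So both recursions of Lemma B.2 hold, however $F_t$ is chosen. We check its hypotheses with $T=N$.

Hypothesis (i) follows from the bias assumption and (P1).

For (iii), the inequality $m^t>\tilde m^t$ means that $m_i^t(x)+m_i^t(-x)>0$. Each agent then reports a positive number on at least half of the unit ball, by volume. The product of these sets has $P$-mass at least some $\varepsilon>0$ that depends only on $P$. By unanimity, $G_t=1$ on that product. By symmetry, $P(\tilde G_t=-1)=P(G_t=1)$.

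For (ii), take $\delta=\beta/(2C_1)$. By (1) and (2), the first inequality holds for all $t\ge N$ with probability at least $1-C_0/(\delta^2N)$. The second inequality is its reflection.

Lemma B.2 now gives a time $t\le(C/\beta)^CN$ at which
$$\min m_i^t>\max\tilde m_i^t=-\min m_i^t\qquad\text{for all }i.$$
Thus every model is positive everywhere. □

*Proof of Corollary 4.2.* Correct labels have conditional mean $f(\xi)=\tanh(\theta\xi)$. Let $\Pr'$ be the law of the process when the pretraining labels instead have mean $f+\gamma(1-f^2)$, where $\gamma=A/\sqrt N\le1/2$.

Under $\Pr'$, by (P3), the bias condition holds with $\beta=c'\gamma$ for a constant $c'>0$. For a large constant $A$, Theorem 4.1 gives $\Pr'(\text{collapse})\ge1/2$.

The likelihood ratio of one pair has second moment $1+\gamma^2\mathbb E(1-f^2)\le1+\gamma^2$, and there are $nN$ independent pairs. Cauchy–Schwarz gives $\Pr(\text{collapse})\ge e^{-nA^2}/4$. □

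## C PROOF OF CONTRACTIVITY

*Proof of Theorem 5.1.* Let $\lambda=1/(1+\sigma^2)$. The measure $P_{i,x}$ is the law of $X$ given $X_i+\sigma Z'=x$, where $Z'$ is an independent standard Gaussian vector. By Gaussian conditioning, it is the law of
$$\lambda\Sigma_{\cdot i}x+\tilde\mu+\tilde Z,\qquad\tilde\mu=\mu-\lambda\Sigma_{\cdot i}\mu_i .$$
Here $\mu$ follows its original law reweighted by $\exp(\lambda x\cdot\mu_i-\lambda|\mu_i|^2/2)$. The vector $\tilde Z$ is an independent centred Gaussian with precision $\Lambda=\Sigma^{-1}+\sigma^{-2}E_i$, where $E_i$ projects onto block $i$.

Direct calculation gives
$$\tilde\mu^\top\Lambda\tilde\mu=\mu^\top\Sigma^{-1}\mu-\lambda|\mu_i|^2\le v .$$
Also $|\tilde\mu_j|\le b_j$, where $b_i=(1-\lambda)\theta$ and $b_j=(1+\rho)\theta$ for $j\ne i$.

*A transport flow.* Move $x$ at unit speed along a segment with direction $e$, parametrised by $s$. Let $\varphi$ be the density of $\tilde Z$, and let $q_s(\xi)=\mathbb E\varphi(\xi-\tilde\mu)$. Expectations here use the reweighted law at $s$, and primes denote an independent copy.

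Put $h=\lambda e\cdot\mu_i$, so that $|h|\le\lambda\theta$. Differentiating the reweighting gives
$$\partial_sq_s=\tfrac12\mathbb E\big[(h-h')\big(\varphi(\xi-\tilde\mu)-\varphi(\xi-\tilde\mu')\big)\big]=-\operatorname{div}J_s,$$
where
$$J_s=\tfrac12\mathbb E\big[(h-h')(\tilde\mu-\tilde\mu')\,I\big]$$
and $I$ is the average of $\varphi(\xi-\cdot)$ over the segment from $\tilde\mu'$ to $\tilde\mu$.

*Bounding the velocity.* Fix $\xi$. Write $w=\varphi(\xi-\tilde\mu)^{1/2}$ and $a=\log(w/w')$. Let $\Delta$ be half the $\Lambda$-distance between $\tilde\mu$ and $\tilde\mu'$, so that $\Delta^2\le v$. Since $\log\varphi$ is quadratic,
$$I=ww'\int_0^1e^{\Delta^2(1-\tau^2)/2}\cosh(\tau a)\,d\tau\ \le\ M(v)\,ww'\,\frac{\sinh a}a\ \le\ M(v)\,\frac{(w+w')^2}4 .\tag{8}$$
The first inequality is Chebyshev's integral inequality for one decreasing and one increasing factor. The second uses $\sinh(a)/a\le\cosh^2(a/2)$.

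Next, let $U$ be any vector-valued function of $\mu$ with $|U|\le b$. Then $|U-U'|^2\le2(b^2-U\cdot U')$. Write $(w+w')^2=4ww'+(w-w')^2$, and note that $\mathbb E[U\cdot U'ww']=|\mathbb E\,Uw|^2\ge0$. This gives
$$\mathbb E\big[|U-U'|^2(w+w')^2\big]\le8b^2(\mathbb Ew)^2+4b^2\,\mathbb E(w-w')^2=8b^2q_s(\xi).\tag{9}$$
Apply (8), then Cauchy–Schwarz, then (9) with $U=h$ and with $U=\tilde\mu_j$. Block $j$ of $J_s$ satisfies
$$|J_{s,j}|\le\lambda\theta\,b_j\,M(v)\,q_s .$$

*The coupling.* The field $J_s/q_s$ is smooth and bounded, so it has a global flow $\Psi_s$. By the continuity equation, $q_s(\Psi_s)\det D\Psi_s$ is constant in $s$. Hence $\Psi_s$ transports $q_0$ to $q_s$.

Adding the translation $\lambda\Sigma_{\cdot i}x$ gives a coupling in which each block $j\ne i$ moves at speed at most
$$\lambda\big(\rho+(1+\rho)\theta^2M(v)\big)<1 .$$
Block $i$ moves at speed at most $\lambda+(1-\lambda)\lambda\theta^2M(v)$. This is also below $1$, because the hypothesis implies $\lambda\theta^2M(v)<1$. □

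*Proof of Corollary 5.2.* For (i), take $\theta=0$. Positive definiteness gives $\rho<1$.

For (ii), take $\rho=0$ and $v=n\theta^2$. The case $\theta=0$ is covered by (i). Otherwise, let $\phi$ be the standard normal density. The bound $e_*\le\phi(\sqrt v)/\sqrt v$ gives
$$\theta^2M(v)=\frac{\sqrt v\,(\frac12-e_*)}{n\,\phi(\sqrt v)}<\frac1{2ne_*}\le1+\sigma^2 .\qquad\square$$

## D PROOFS OF SURVIVAL

### D.1 Proof of Theorem 5.3

Choose $z\in(0,1]$ so small that
$$e^z<1+\varepsilon\qquad\text{and}\qquad\limsup_n\,2ne_*\sinh z<\lambda z .$$
Put $b=\lambda z/n$ and $c=\lambda z/2$.

We claim that, for large $n$, there is $b'\in[b/2,b)$ with the following property. Whenever $|m_i-u|\le b$ for all $i$, the verdict map $G$ has the stated error bound and satisfies $|(\Phi G)_i-u|\le b'$ for all $i$.

The claim implies the theorem. By (1), with probability at least $1-C_n/N$ we have $\nu_t\le(b-b')t$ for all $t\ge N$. On that event, (2) and induction give $|m_i^t-u|\le b$ for all $t\ge N$.

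To prove the claim, extend $P_{i,x}$ to $(X,Y,\hat y)$ using the same weight $k(x,X_i)/p_i(x)$. Under this law $Y$ has mean $u(x)$, and conditional laws given $(Y,X_i)$ are unchanged. Thus
$$(\Phi G)_i(x)-u(x)=2P_{i,x}(\hat y=1,Y=-1)-2P_{i,x}(\hat y=-1,Y=1).\tag{10}$$
Let $v=n\theta^2$. The hypothesis implies $v\to\infty$. We split into two cases, using a large constant $C$ that depends only on $\sigma$.

**Case $v>C\log n$.** Condition on $Y=-1$; the other label is symmetric. Put $U_j=u(\Pi X_j)$ and $w_j=\tanh(\theta|X_j|)$, so that $w_j\ge|U_j|$. Given $|X_j|$, the sign of $X_j$ has mean $-w_j$. Using $\cosh a-1\le\frac a2\sinh a$,
$$\mathbb Ee^{U_j}=\mathbb E\big[\cosh|U_j|-w_j\sinh|U_j|\big]\le1-\tfrac12\mathbb EU_j^2\le1-c_\sigma\min(\theta^2,1).$$
The last step uses $R\ge1$ and $\Pr(|X_j|\ge1)\ge0.3$.

An error requires $\sum_{j\ne i}U_j\ge-2$. By Markov's inequality, this has probability at most $n^{-2}$ when $C$ and $n$ are large, whatever the value of $X_i$. So the error is at most $n^{-2}$, and (10) has absolute value at most $2n^{-2}\le b/2$.

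**Case $v\le C\log n$.** Here $\theta R\to0$ and $n\theta^3R^3\to0$. Since $e_*$ is at least a fixed negative power of $n$, the event $\max_{j\ne i}|X_j|>R$ has probability $o(e_*)$ under either label. Outside this event, $|\tanh a-a|\le|a|^3$ gives
$$\Big|\lambda^{-1}\sum_jm_j(\Pi X_j)-\theta\sum_{j\ne i}X_j\Big|\le z+o(1).$$

Given $(Y,X_i)$, the sum $\theta\sum_{j\ne i}X_j$ has law $\mathcal N(Yv',v')$, where $v'=v-\theta^2$. The Gaussian tail asymptotic gives
$$\Pr\big(\mathcal N(-v',v')>-a\big)=e_*\big(e^a+o(1)\big)$$
uniformly for bounded $a$. The error probability given $(Y,X_i)$ therefore lies between $e_*(e^{-z}-o(1))$ and $e_*(e^z+o(1))$, uniformly over the permitted profiles. This proves the error bound.

Both labels have $P_{i,x}$-probability $\frac12+o(1)$, because $|u(x)|\le\theta R$. So (10) has absolute value at most $e_*(2\sinh z+o(1))$. By the choice of $z$, this is at most a fixed fraction of $b$, strictly less than one, for large $n$. □

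### D.2 Proof of Proposition 5.4

For $\tau\in\mathbb R^n$, let $G^\tau(\xi)$ be the majority of the values $\operatorname{sign}(\xi_j-\tau_j)$. Differentiating the kernel gives
$$\frac{d}{dx}(\Phi G^\tau)_i(x)=\sigma^{-2}\operatorname{Cov}_{P_{i,x}}(G^\tau,X_i).$$
The function $\xi_i\mapsto\mathbb E[G^\tau\mid X_i=\xi_i]$ is non-decreasing. Indeed, a larger $\xi_i$ raises the posterior probability of $Y=1$, under which the other features are stochastically larger. The function also has a positive jump at $\tau_i$, since $n$ is odd and agent $i$ can be pivotal. So the covariance is positive.

By compactness, there is $c>0$ that bounds both this derivative and $\bar m_i'$ from below, for all $i$, $|x|\le R$ and $\|\tau\|\le R/2$.

Put $S^t=N\bar m+\sum_{s=N}^{t-1}\Phi G_s$. In the notation of Lemma A.1,
$$m_i^t=\frac{S_i^t+Q_{i,t}/p_i}{t+Q'_{i,t}/p_i}.$$
The $H$-norm controls derivatives. So if $\nu_t\le\delta t$ with $\delta\le1/2$, the derivatives of $m^t$ and $S^t/t$ differ by $O(\delta)$, and one round changes $m^t$ by $O(1/t)$. Fix $\delta$ so that the first difference is at most $c/4$.

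With probability tending to $1$ as $N\to\infty$, both of the following hold.

- We have $\nu_t\le\delta t$ for all $t\ge N$. This follows from (1).
- In every full window, each agent's median feature lies within $t^{-1/10}$ of $0$. By Hoeffding's inequality, the failure probabilities sum to at most $\sum_{t\ge N}2n\,e^{-c't^{1/20}}$.

On this event, for large $N$, we show by induction that whenever the window is full, $G_t=G^\tau$ almost everywhere for some $\tau$ with $\|\tau\|\le2t^{-1/10}\le R/2$.

Only $O(N^{1/4})$ rounds lack a full window. The induction hypothesis and (P1) therefore show that $m_i^t$ has derivative at least $c/2$. The reports in the window differ from the values $m_i^t(\Pi X_i^s)$ by $O(w_t/t)$. Their median thus equals $m_i^t(\tau_i)$ for some $\tau_i$ with
$$|\tau_i|\le t^{-1/10}+O(w_t/t)\le2t^{-1/10}.$$
The agent's next ballot is $+1$ exactly when $X_i>\tau_i$, which completes the induction.

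Since $\tau\to0$, the error probability converges to that of $G^0$. □
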